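\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\X}{{\bf X}}
\newcommand{\y}{{\bf y}}
\newcommand{\D}{{\bf D}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\Ms}{\mathcal{M}^{\star}}
\newcommand{\ps}{p^{\star}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\nd}[1]{\|#1\|_{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The Sample Size Threshold for Rapid Mixing in Bayesian Variable Selection with Grouped Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider Bayesian variable selection with $p$ Gaussian covariates that fall into $\kappa$ known groups, $s$ of which hold one active covariate each. We determine, up to constant factors and for every within-group correlation matrix, how many observations are needed for stochastic search to mix rapidly. The answer is $s\{d+\log(\kappa/s)\}$, where $e^{d}$ is the size of the largest nearly equidistant subset of a group. Equivalently, $d$ is the doubling dimension of the group. Above this threshold the add-delete-swap sampler for a $g$-prior posterior mixes in polynomial time, and a multiscale version does so in a time that involves the group sizes only through $d$ and $\log p$. Below it there is a signal for which the posterior concentrates on the true model and yet every local Markov chain needs $e^{n}$ steps. The threshold equals the familiar $s\log(p/s)$ for independent or equicorrelated covariates, but it can be as small as $s$ for autoregressive or nested groups. Thus multicollinearity can lower the sample size needed for rapid mixing by a factor of order $\log p$.
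\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a normal linear regression with $n$ observations and $p$ covariates, of which $s$ are active. A Bayesian analysis yields a posterior distribution over subsets of the covariates. This distribution is usually explored by a Markov chain which adds, deletes or swaps one covariate at a time. We ask how large $n$ must be for such a chain to converge in polynomial time.

\citet{YWJ} proved the first rapid mixing theorem for this problem, under a restricted eigenvalue condition. Informed proposals improve their bound \citep{ZYVRR,CZ}, and other algorithms dispense with their condition on the signal strength \citep{KSTZ25,KSTZ26}. These guarantees use at least of the order of $s\log(p/s)$ observations. For independent Gaussian covariates and binary coefficients that order is known to be right. Building on \citet{GZ}, \citet{CSZ} show that low-temperature local chains succeed above it and, when $s=o(p^{1/3})$, fail below it. We know of no matching upper and lower bounds for a general class of correlated designs.

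Correlation among covariates is usually treated as an obstacle. It has motivated tempered Gibbs samplers \citep{ZR}, swapping algorithms \citep{VB} and preconditioned versions of the lasso \citep{KKMR}. \citet{ADM} take a different view. They argue that when the covariates form known correlated groups, this structure can speed up the search. Their sampler, GiVSA, draws a group first and then a covariate within it. Their bound on its mixing time grows linearly with the largest group size, and it is proved under an eigenvalue condition that excludes strong collinearity. This leaves open how much can be gained from correlated groups, and which feature of the correlation decides the gain.

In this article we answer both questions for models with at most one covariate per group. The deciding feature is a single number $d$, the doubling dimension of the groups in the metric $\rho(i,j)=\{1-\mathrm{corr}(x_i,x_j)^2\}^{1/2}$. With $\kappa$ groups, the threshold for rapid mixing is
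\begin{equation}\label{eqn:threshold}
n\asymp s\{d+\log(\kappa/s)\}.
\end{equation}
Theorem \ref{thm:fast} proves polynomial mixing above (\ref{eqn:threshold}), with no condition on the eigenvalues within a group. Theorem \ref{thm:slow} proves exponentially slow mixing below (\ref{eqn:threshold}), for every local chain and \emph{every} within-group correlation matrix. The number $d$ never exceeds the order of the logarithm of the group size, and it can stay bounded while the groups grow. To our knowledge, Theorem \ref{thm:fast} is the first rapid mixing result for a variable selection posterior that concentrates on the true model with $n=o\{s\log(p/s)\}$ observations.

Several of our tools come from elsewhere. \citet{IN} showed that a Gaussian map whose rank is proportional to the doubling dimension preserves nearest neighbors. \citet{GD} use a local embedding condition, together with trees of nets, for projected gradient methods in compressed sensing. Our isometry lemma is in the same spirit. The idea of proposing jumps at all scales is that of \citet{Kleinberg}. Averaging over moves towards the true model, and deducing a spectral gap from the existence of uphill moves, follow \citet{YWJ}, \citet{GZ}, \citet{CZ} and \citet{CSZ}. Our lower bound exhibits an overlap gap in the sense of \citet{GZ}. Their second moment calculation depends on the independence of the covariates, and we replace it by a volume argument on an extremal subset of the groups.

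Section \ref{sec:model} gives the model and the prior. Section \ref{sec:geometry} defines $d$ and the samplers. The theorems are stated in Section \ref{sec:main} and applied to three correlation structures in Section \ref{sec:examples}. Limitations are discussed in Section \ref{sec:discuss}. The theorems are proved in the Appendix (Section \ref{sec:app}) and the lemmas in the Supplement (Section \ref{sec:supp}).

\subsection{Notations}
\begin{enumerate}
\itemsep0pt
\item The Euclidean norm is $\|\cdot\|$, and $e_j$ is the $j$-th coordinate vector of $\mathbb{R}^p$. A vector is $m$-sparse if it has at most $m$ non-zero entries.
\item The groups $G_1,\ldots,G_\kappa$ partition $\{1,\ldots,p\}$, where $p\ge2$. For $v\in\mathbb{R}^p$, the vector $v^k$ agrees with $v$ on $G_k$ and is zero elsewhere.
\item The covariance matrix of the covariates is $\Sg$. The matrix $\D$ is obtained from $\Sg$ by setting all entries between different groups to zero, and $\nd{v}^2=v'\D v=\sum_k\nd{v^k}^2$.
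\item The letters $c$ and $C$ denote positive constants whose values may change. They depend at most on the constant $A$ of Section \ref{sec:assume}.
\end{enumerate}

\section{The Normal Linear Model and Prior Settings}\label{sec:model}

The rows of the $n\times p$ matrix $\X$ are independent $N(0,\Sg)$ vectors, and $\Sg$ has unit diagonal. The response is
\[
\y=\X\beta+\eps,\qquad \eps\sim N(0,\sigma^2{\bf I}),
\]
with $\eps$ independent of $\X$. The support of $\beta$ is $\gamma_0$. We write $s=|\gamma_0|\ge1$ and $\bmin=\min_{j\in\gamma_0}|\beta_j|$. A group is \emph{active} if it meets $\gamma_0$. For a given $\ps\le\kappa$, the model space is
\[
\Ms=\{\gamma:\ |\gamma|\le\ps,\ |\gamma\cap G_k|\le1\text{ for every }k\}.
\]

\paragraph{Prior Setup.} The coefficients receive the $g$-prior $\beta_\gamma\sim N\{0,g_n\sigma^2(\X_\gamma'\X_\gamma)^{-1}\}$ of \citet{Zellner}. The models receive the prior of \citet{ADM}, which is proportional to $k_n^{-|\gamma|}\binom{p}{|\gamma|}^{-1}$. The variance $\sigma^2$ is held fixed. Let $\RSS(\gamma)$ be the residual sum of squares of $\gamma$. The posterior on $\Ms$ is then
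\begin{equation}\label{eqn:post}
\pi(\gamma)\propto e^{-\lambda|\gamma|}\binom{p}{|\gamma|}^{-1}\exp\Big\{-\frac{g_n}{1+g_n}\,\frac{\RSS(\gamma)}{2\sigma^2}\Big\},\qquad \lambda=\log\big(k_n\sqrt{1+g_n}\big).
\end{equation}
We call $\lambda|\gamma|+\log\binom{p}{|\gamma|}$ the \emph{penalty} of $\gamma$. Each added covariate raises it by an amount between $\lambda-\log p$ and $\lambda+\log p$.

\section{Group Information in the Search Algorithm}\label{sec:geometry}

\subsection{The Dimension of a Group}

For two covariates put $\rho(i,j)=(1-\Sigma_{ij}^2)^{1/2}$. This is the residual standard deviation of either one given the other. It is the sine of the angle between two lines, so it satisfies the triangle inequality. Let $\rmin$ be the least distance between distinct covariates of the same group, with $\rmin=1$ if all groups are singletons. We assume $\rmin>0$. For $j\in G_k$, the ball $B(j,r)$ is $\{i\in G_k:\rho(i,j)\le r\}$.

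A subset of a group is a \emph{cluster} if its largest pairwise distance is at most four times its smallest. Singletons count as clusters. Define
\[
M=\text{the size of the largest cluster},\qquad d=\max\{1,\log M\}.
\]

\begin{lemma}\label{lm:cover}
Let $j_0$ be a covariate and $r>0$.
\begin{enumerate}[(a)]
\itemsep0pt
\item For every integer $h\ge0$, the ball $B(j_0,r)$ is covered by $M^h$ balls of radius $2^{-h}r$.
\item If $\xi\sim N(0,\D)$, then $E\max_{j\in B(j_0,r)}(\xi_j-\Sigma_{jj_0}\xi_{j_0})^2\le Cr^2d$, where $C$ is absolute.
\end{enumerate}
\end{lemma}

Conversely, a ball of radius $r/16$ holds at most one point of a cluster of diameter $r$. Hence $d$ is, up to constant factors, the doubling dimension of the groups.

\subsection{The Samplers}\label{sec:samplers}

Two models in $\Ms$ are \emph{neighbors} if they differ by one addition, one deletion or one swap. Both samplers below are lazy Metropolis--Hastings chains. With probability $1/2$ they stay where they are. Otherwise they draw $\gamma'$ from a proposal $Q(\gamma,\cdot)$ and accept it with probability
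\[
\min\Big\{1,\frac{\pi(\gamma')Q(\gamma',\gamma)}{\pi(\gamma)Q(\gamma,\gamma')}\Big\}.
\]
A proposal that is undefined or lies outside $\Ms$ is rejected.

\paragraph{The plain sampler.} Draw $(i,j)$ uniformly from $\{0,\ldots,p\}^2$, delete $i$ and add $j$. The index $0$ stands for no action.

\paragraph{The multiscale sampler.} Let $\hat\rho(i,j)$ be the sine of the angle between columns $i$ and $j$ of $\X$, and let $\hat\rho_{\min}$ be the sample analog of $\rmin$. Put $L=7+\lfloor\log_2(1/\hat\rho_{\min})\rfloor$. For every group $k$ and every $7\le l\le L$, construct greedily a maximal set $\mathcal N_{k,l}\subseteq G_k$ whose pairwise $\hat\rho$-distances exceed $2^{-l}$. This is done once and does not involve $\y$. Each of the following five proposals is used with probability $1/5$, and all choices within them are uniform.
\begin{enumerate}[(i)]
\itemsep0pt
\item Make a proposal of the plain sampler.
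\item \emph{Delete} a member of $\gamma$.
\item Choose a group $k$ and \emph{add} a member of $\mathcal N_{k,7}$.
\item \emph{Swap}, by performing (ii) and then (iii).
\item \emph{Refine.} Choose $j\in\gamma$ and a level $l$. Replace $j$ by a member of $\{j'\in\mathcal N_{k,l}:\hat\rho(j,j')\le2^{8-l}\}$, where $G_k$ is the group of $j$.
\end{enumerate}
Neither sampler needs to know $\Sg$ or $d$.

\paragraph{Mixing Time.} For a transition matrix $P$, the mixing time $\tau$ is the least $t$ such that $\|P^t(\gamma,\cdot)-\pi\|_{\rm TV}\le1/4$ for every $\gamma\in\Ms$. The distance is at most $\upsilon$ after $\tau\lceil\log_2(1/\upsilon)\rceil$ steps.

\section{The Threshold for Rapid Mixing}\label{sec:main}

\subsection{Setup and Assumptions}\label{sec:assume}

Let $C_0=3000$ and fix any $A\ge C_0$. No attempt is made to optimize constants.
\begin{enumerate}[({A}1)]
\itemsep0pt
\item Every $3\ps$-sparse vector $v$ satisfies $\frac34\nd{v}^2\le v'\Sg v\le\frac54\nd{v}^2$.
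\item The prior satisfies $g_n\ge1$ and $C_0\log p\le\lambda\le A\log p$.
\item The true model lies in $\Ms$, $\ n\bmin^2\rmin^2/\sigma^2\ge C_0\lambda$, and $n\|\beta\|^2/\sigma^2\le p^A$.
\end{enumerate}
Assumption (A1) limits the correlation between groups and leaves the correlation within them free. It holds trivially when the groups are independent. Assumption (A2) asks for a polynomial penalty per covariate. The lower bound in (A3) is the usual condition under which a true covariate can be told from its nearest rival. The upper bound serves only to keep certain logarithms of order $\log p$.

\subsection{Main Result on Rapid Mixing}

\begin{theorem}\label{thm:fast}
There is a constant $C$, depending only on $A$, with the following property. Suppose that (A1)--(A3) hold and that
\begin{equation}\label{eqn:upper}
n\ge C\big[\ps\{d+\log(\kappa/\ps)\}+\log p\big].
\end{equation}
Then, with probability at least $1-C/p$,
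\begin{enumerate}[(a)]
\itemsep0pt
\item $\pi(\gamma_0)\ge1-1/p$;
\item the plain sampler has $\tau\le Cp^4\log p$;
\item the multiscale sampler has $\tau\le C\{\ps(\kappa+\log p)M^{10}\}^2\log p$.
\end{enumerate}
\end{theorem}
The proof is given in Section \ref{sec:proof_fast}.

\begin{remark}
The group sizes enter (\ref{eqn:upper}) and part (c) only through $M$ and $\log p$. A sampler that draws the new covariate uniformly from its group, as GiVSA does, cannot satisfy such a bound. It needs of the order of $|G_k|$ steps merely to propose the true covariate of $G_k$.
\end{remark}

\begin{remark}
Lemma \ref{lm:cover}(a) gives $\log|G_k|\le d\{2+\log_2(1/\rmin)\}$. Under a restricted eigenvalue condition $\rmin$ is bounded away from zero, so that $d$ has the order of the logarithm of the largest group size. The gain in (\ref{eqn:upper}) therefore occurs only for designs which that condition rules out.
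\end{remark}

\subsection{Main Result on Slow Mixing}

The next theorem shows that (\ref{eqn:upper}) cannot be improved for any within-group correlation matrix.

\begin{theorem}\label{thm:slow}
There are constants $c_1,C_1>0$, depending only on $A$, with the following property. Let $\Sg$ be block diagonal with $\kappa$ copies of an arbitrary correlation matrix for which $\rmin\ge p^{-A/5}$. Let $\ps=s$ and $\sigma=\rmin/p^2$, and assume (A2). Suppose that
\begin{equation}\label{eqn:lower}
C_1(s+\log p)\le n\le c_1s\{d+\log(\kappa/s)\}.
\end{equation}
Then there is a vector $\beta$ with $s$ non-zero entries, satisfying (A3), such that with probability at least $1-Ce^{-cn}$
\begin{enumerate}[(a)]
\itemsep0pt
\item $\pi(\gamma_0)\ge1-e^{-n}$;
\item every Markov chain on $\Ms$ with stationary law $\pi$ that alters at most $c_1n/\log p$ groups in one step has $\tau\ge e^{n}$.
\end{enumerate}
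\end{theorem}
The proof is given in Section \ref{sec:proof_slow}.

\begin{remark}
The constants satisfy $c_1C_1\ge2$, so part (b) covers both samplers of Section \ref{sec:samplers}. It also covers informed and non-reversible chains, including chains that know $\Sg$. Take $\ps=s$, $n\ge C(s+\log p)$ and any design as in Theorem \ref{thm:slow}. If $n$ exceeds a large multiple of $s\{d+\log(\kappa/s)\}$, mixing is polynomial for each signal allowed by (A3). If $n$ is below a small multiple, mixing is exponential for some such signal. This is the precise meaning of (\ref{eqn:threshold}). By part (a), the obstacle below the threshold is purely computational.
\end{remark}

\begin{remark}
A large cluster yields a model far from $\gamma_0$ that fits the data well. This alone does not give slow mixing, since the finer structure of the groups might supply a path of well-fitting models leading back to $\gamma_0$. The main work is to find a range of scales where the groups are rich, followed by a range where they are slightly poorer. The signal is then tuned so that $n$ falls between the two levels of richness.
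\end{remark}

\section{Examples}\label{sec:examples}

In each example the groups are independent and of size $m$, and $\ps=s\ge\log p$. The first two correlation structures are those used in the simulations of \citet{ADM}.

\paragraph{Equicorrelated groups.} The whole group is a cluster, so $M=m$. The threshold is of order $s\log(ep/s)$ whatever the common correlation. Equicorrelation brings no gain over independence.

\paragraph{Autoregressive groups.} Let $\Sigma_{ij}=\varphi^{|i-j|}$ within a group, with $0<\varphi<1$. Then
\[
m(1-\varphi)/2\le M\le33+128\,m(1-\varphi).
\]
For the lower bound, covariates spaced $\lceil1/(1-\varphi)\rceil$ apart form a cluster. For the upper bound we may assume $\varphi\ge1/2$. Put $a=2\log(1/\varphi)\le4(1-\varphi)$, so that $\rho(i,j)^2=1-e^{-a|i-j|}$. A cluster of size $M$ with smallest gap $g$ satisfies $\frac12\min\{1,a(M-1)g\}\le16ag$. Hence either $M\le33$ or $M-1\le m/g\le32am$. The threshold is therefore of order
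\[
s\log\{2+\kappa/s+p(1-\varphi)/s\}.
\]
The number of covariates is replaced by the number of correlation lengths.

\paragraph{Nested groups.} Place the members of a group at leaves of a tree of depth $T$ in which each node has at most $B$ children. Give two covariates the correlation $(1-25^{-l})^{1/2}$ if their last common ancestor has depth $l$. This increases with $l$, so it defines a correlation matrix. The distances are powers of $1/5$, so all distances in a cluster are equal and $M\le B$.

Now let $\kappa=s\asymp p^\alpha$ with $0<\alpha<1$, and let $\sigma$ and the non-zero $|\beta_j|$ be of constant order. Take $T=1+\lfloor\log s/(2\log25)\rfloor$ and $B=\lceil m^{1/T}\rceil$. Then $B$ is bounded and $\rmin^2\ge s^{-1/2}$, so (A3) holds for large $p$ when $n\asymp s$. Theorem \ref{thm:fast} gives posterior concentration and $\tau=O(s^4\log p)$ from only $n=O(s)$ observations, with constants depending on $\alpha$.

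\section{Discussion}\label{sec:discuss}

For the models studied here, the computational price of a group is set by its largest cluster. A group may be very large and nearly singular, and still cost only a bounded number of observations per active covariate. No local sampler can improve the order of this price for all signals.

The results have four limitations. First, a model holds at most one covariate from each group, whereas \citet{ADM} allow several. Assumption (A1) lets weakly correlated covariates be placed in different groups, but two strongly correlated active covariates are not covered. Second, the variance in (\ref{eqn:post}) is fixed and not integrated out. The proof of Theorem \ref{thm:fast} needs only that $\sigma^2$ be an upper bound on the true error variance. Third, Theorem \ref{thm:slow} concerns the worst starting point and a specially chosen strong signal, with independent and identically distributed groups. Fourth, the threshold is located only up to constant factors. It would be interesting to know whether it is sharp, and whether any non-local polynomial-time algorithm can go below it.

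\section{Appendix}\label{sec:app}

We use Dudley's inequality, the Sudakov--Fernique inequality and Gaussian concentration in their textbook forms \citep{Vershynin}. We also use the following two facts.
\begin{enumerate}[({F}1)]
\item Let $T\subset\mathbb R^p$ be a set on which $v'\Sg v\le R^2$, and let $\zeta\sim N(0,\Sg)$. With probability at least $1-2e^{-u^2}$,
\[
\sup_{v\in T}\big|\|\X v\|-(n\,v'\Sg v)^{1/2}\big|\le C\Big(E\sup_{v\in T}\zeta'v+uR\Big),
\]
where $C$ is absolute \citep{LMPV}.
\item Let $V$ be a fixed subspace of dimension at most $s+1\le n/2$, where $n\ge8$, and let $0<x\le1/(2e)$. With probability at least $1-(2ex)^{n-s}$, every $v\in V$ satisfies $\|\X v\|\ge x(n\,v'\Sg v)^{1/2}$. This is the tail bound for the least singular value of a Gaussian matrix in \citet[Proposition 10.4]{HMT}.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:fast}}\label{sec:proof_fast}

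Let $\mathcal C$ be the cone of vectors supported on some model in $\Ms$. Let $\mathcal B$ be the set of vectors $b$ supported on $\gamma_0$ with $|b_j-\beta_j|\le|\beta_j|/2$ for all $j$. Put
\[
\mathcal T=\mathcal C\cup\{b-\theta:\ b\in\mathcal B,\ \theta\in\mathcal C\}.
\]
Write $\hat\beta$ for the least squares estimate under $\gamma_0$, and $\hat\eps=\y-\X\hat\beta$.

\begin{lemma}\label{lm:event}
Under the assumptions of Theorem \ref{thm:fast}, the following hold with probability at least $1-C/p$.
\begin{enumerate}[(a)]
\itemsep0pt
\item $0.74\,n\nd{v}^2\le\|\X v\|^2\le1.26\,n\nd{v}^2$ for every $v\in\mathcal T$ and every $2$-sparse $v$.
\item $\hat\beta\in\mathcal B$.
\item $|\hat\eps'\X v|\le\sigma(6\log p)^{1/2}\|\X v\|$ for every $2$-sparse $v$.
\end{enumerate}
\end{lemma}

The rest of the argument is deterministic on this event. Put $H(\gamma)=\log\{\pi(\gamma_0)/\pi(\gamma)\}$, and call $H(\gamma)-H(\gamma')$ the \emph{gain} of a move from $\gamma$ to $\gamma'$.

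\begin{lemma}\label{lm:moves}
On the event of Lemma \ref{lm:event}, every $\gamma\ne\gamma_0$ has distinct neighbors $\gamma_1,\ldots,\gamma_N$, with $N\ge1$, such that for some $z\ge0$
\begin{equation}\label{eqn:moves}
\sum_{i=1}^N\{H(\gamma)-H(\gamma_i)\}\ge\frac{z^2}{320}+\frac{N\lambda}{2}\qquad\text{and}\qquad H(\gamma)\le C(z^2+N\lambda).
\end{equation}
The multiscale sampler proposes each $\gamma_i$ with probability at least $c/\{\ps(\kappa+\log p)M^{10}\}$.
\end{lemma}

Let $2q$ denote this lower bound for the multiscale sampler, and let $2q=(p+1)^{-2}$ for the plain sampler. We prove (a) and the bound $\tau\le Cq^{-2}\log p$, which gives (b) and (c).

A model has at most $(p+1)^2$ neighbors, and both samplers propose each of them with probability at least $p^{-6}$. Hence a proposal with gain at least $6\log p$ is always accepted. In particular, $P(\gamma,\gamma_i)\ge q$ whenever the move to $\gamma_i$ has such a gain.

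\paragraph{Concentration.} By (\ref{eqn:moves}), each $\gamma\ne\gamma_0$ has a neighbor $\mathcal G(\gamma)$ among the $\gamma_i$ with gain at least $\lambda/2$. It follows that $\gamma_0$ is the mode and $H\ge0$. For any non-negative function $F$,
\begin{equation}\label{eqn:push}
\sum_{\gamma\ne\gamma_0}\pi(\gamma)F(\mathcal G(\gamma))\le(p+1)^2e^{-\lambda/2}\sum_\gamma\pi(\gamma)F(\gamma)\le\frac1{4p}\sum_\gamma\pi(\gamma)F(\gamma).
\end{equation}
Taking $F=1$ proves (a).

\paragraph{Spectral gap.} Let $f(\gamma_0)=0$, and let $\mathcal E(f)$ be the Dirichlet form of the chain. The edges $\{\gamma,\mathcal G(\gamma)\}$ are distinct, and
\[
f(\gamma)^2\le2\{f(\gamma)-f(\mathcal G(\gamma))\}^2+2f(\mathcal G(\gamma))^2.
\]
Summing against $\pi$ and using (\ref{eqn:push}) gives $E_\pi f^2\le2\mathcal E(f)/q+\frac12E_\pi f^2$. Since $\mathrm{var}_\pi f\le E_\pi f^2$, the spectral gap is at least $q/4$. The chain is lazy and reversible, so
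\begin{equation}\label{eqn:tv}
\|P^t(\gamma,\cdot)-\pi\|_{\rm TV}\le\tfrac12\pi(\gamma)^{-1/2}e^{-qt/4}\le e^{H(\gamma)/2-qt/4}.
\end{equation}

\paragraph{Burn-in.} The moves in (\ref{eqn:moves}) with gain below $6\log p$ contribute at most $N\lambda/4$ to the sum. The remaining ones therefore have total gain at least $cH(\gamma)$. On the other hand, a move that raises $H$ by $x>0$ is made with probability at most $e^{-x}$. Splitting such moves according to whether $x\le12\log p$, we see that they add at most $12\log p+1$ to the expected value of $H$. Consequently
\[
\sum_{\gamma'}P(\gamma,\gamma')H(\gamma')\le(1-cq)H(\gamma)+C\log p\qquad\text{for every }\gamma\in\Ms.
\]
Also $\RSS(\gamma)-\RSS(\gamma_0)\le\|\X\hat\beta\|^2\le3n\|\beta\|^2$, so $\max H\le p^C$ by (A2) and (A3). From any start, the expected value of $H$ is thus at most $Cq^{-1}\log p$ after $Cq^{-1}\log p$ steps. By Markov's inequality, $H$ is then at most eight times this bound with probability at least $7/8$. From such a state, (\ref{eqn:tv}) falls below $1/8$ after $Cq^{-2}\log p$ further steps. Hence $\tau\le Cq^{-2}\log p$. \qed

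\subsection{Proof of Theorem \ref{thm:slow}}\label{sec:proof_slow}

Here $\Sg=\D$, and $\rho=1$ between covariates of different groups. Write $\bar d=d+\log(\kappa/s)$. Let $\ell_0$ be a large absolute integer, put $c_1=1/(12\ell_0)$, and then take $C_1\ge2/c_1$ large in terms of $\ell_0$ and $A$. In the proofs of Lemmas \ref{lm:extremal}--\ref{lm:barrier} the constants $C$ are absolute and do not depend on $\ell_0$. By (\ref{eqn:lower}), $\bar d\ge12\ell_0$. Since $\bar d\le\log(ep/s)$, the number $p$ is large and $n\le p$.

Form $s$ disjoint sets $\Omega_1,\ldots,\Omega_s$, each a union of $\lfloor\kappa/s\rfloor$ groups. They are copies of a single set $\Omega$.

\begin{lemma}\label{lm:extremal}
There are an integer $\ell\ge\ell_0$, numbers $R\in[\rmin,1]$ and $d_\star\ge\bar d/(6\ell_0)$ with $d_\star\ell\le\log p$, and a set $S\subseteq\Omega$, with the following properties. Put
\[
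\eta=\ell^{-1/4},\qquad t=\lfloor\eta\ell/20\rfloor,\qquad r=e^{-\ell}R.
\]
\begin{enumerate}[(a)]
\itemsep0pt
\item The distances between distinct points of $S$ lie in $[r,R]$.
\item $\frac12\exp\{d_\star\ell(1+\eta)\}\le|S|\le\exp(2\ell\bar d)$.
\item For each $j\in S$, the ball $B(j,r/3)$ is covered by at most $\nu=2\exp\{d_\star(1+\frac34\eta)(t+1)\}$ balls of radius $e^{-t}r$.
\end{enumerate}
\end{lemma}

\paragraph{Choice of parameters.} Put $n'=n-s$ and
\[
s'=\Big\lceil\frac{n'}{d_\star(1+\frac78\eta)}\Big\rceil,\qquad h=\Big\lfloor\frac{n}{\ell\bar d}\Big\rfloor,\qquad\omega=e^{-t}r\sqrt{ns'}.
\]
The factor $1+\frac78\eta$ lies between the rates in parts (b) and (c) of the lemma. Since $\ell\bar d\le6\ell_0\log p$, we have $\ell\le\frac12\log p$, and (\ref{eqn:lower}) gives
\begin{equation}\label{eqn:sizes}
s'\le s,\qquad s'\le\frac{7\ell n}{\bar d},\qquad h\ge\frac{n}{2\ell\bar d}\ge\frac{c_1n}{\log p},\qquad \frac{s'}{h}\le14\ell^2,\qquad e^{-t}r\ge\frac{\rmin}{p}.
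\end{equation}
For $\eta\le1/4$ we have $(1+\eta)/(1+\frac78\eta)\ge1+\eta/10$ and $(1+\frac34\eta)/(1+\frac78\eta)\le1-\eta/10$. Also $d_\star(t+1)\le\log p\le n$. Therefore
\begin{equation}\label{eqn:entropy}
s'\log|S|\ge n'\ell(1+\eta/10)-n,\qquad s'\log\nu\le n't(1-\eta/10)+4n.
\end{equation}

\paragraph{The signal.} We draw $\beta$ at random, independently of $\X$ and $\eps$. Fix a point of $S$, called the anchor. For $i\le s'$, draw $j_i$ uniformly from the copy of $S$ in $\Omega_i$, and draw $b_i$ uniformly from $[1,1+R]$, all independently. Put $\beta_{j_i}=b_i$ if $j_i$ has non-negative correlation with the anchor in $\Omega_i$, and $\beta_{j_i}=-b_i$ otherwise. For $s'<i\le s$, fix any $j_i\in\Omega_i$ and put $\beta_{j_i}=b_i=1/\rmin$. Every such $\beta$ satisfies (A3), because
\[
n\bmin^2\rmin^2/\sigma^2\ge np^4\qquad\text{and}\qquad n\|\beta\|^2/\sigma^2\le4nsp^4\rmin^{-4}\le p^A.
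\]
It suffices to prove the probability bound for this random $\beta$, since some fixed value then satisfies it as well.

For $\gamma\in\Ms$ put $\delta_i(\gamma)=b_i\rho(j_i,j)$ if $\gamma$ has a member $j$ in the group of $j_i$, and $\delta_i(\gamma)=b_i$ if it has none. Call the index $i$ \emph{lost} if $\delta_i(\gamma)>r/3$. A model is \emph{inner} if it has at most $h$ lost indices, and \emph{outer} if it has more than $2h$. The remaining models form the \emph{shell}. Let $\Phi(\gamma)$ be the distance from $\X\beta$ to the column space of $\X_\gamma$.

\begin{lemma}\label{lm:collision}
With probability at least $1-Ce^{-cn}$, there is an outer model $\gamma'$ with $\Phi(\gamma')\le\omega$.
\end{lemma}

\begin{lemma}\label{lm:barrier}
With probability at least $1-2e^{-n}$, every model $\gamma$ in the shell has $\Phi(\gamma)\ge4\omega$.
\end{lemma}

We also have $\|\eps\|\le2\sigma\sqrt n$ with probability at least $1-e^{-cn}$. There are at most $(p+1)^s$ models, and their penalties differ by at most $s(\lambda+\log p)$. Let $\mathcal F$ be a family of models and let $\gamma_*$ be a model. If $\RSS(\gamma)\ge\RSS(\gamma_*)+5\sigma^2np^2$ for all $\gamma\in\mathcal F$, then (\ref{eqn:post}) gives
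\begin{equation}\label{eqn:mass}
\pi(\mathcal F)/\pi(\gamma_*)\le\exp\{s(A+3)\log p-np^2\}\le e^{-2n}.
\end{equation}

\paragraph{Proof of part (a).} If $\gamma\ne\gamma_0$, then $\gamma$ omits a true covariate, so $\nd{\beta-\theta}\ge\rmin$ for all $\theta$ supported on $\gamma$. Apply (F2) with $x=p^{-1/2}$ to the span of $\beta$ and $\{e_j:j\in\gamma\}$, for each $\gamma$. The total failure probability is at most $(p+1)^s(2ep^{-1/2})^{n-s}\le e^{-n}$. Outside this event,
\[
\Phi(\gamma)\ge\rmin\sqrt{n/p}=\sigma p^{3/2}\sqrt n\qquad\text{for all }\gamma\ne\gamma_0.
\]
Since $|\RSS(\gamma)^{1/2}-\Phi(\gamma)|\le\|\eps\|$ and $p$ is large, (\ref{eqn:mass}) applies with $\gamma_*=\gamma_0$ and $\mathcal F=\Ms\setminus\{\gamma_0\}$.

\paragraph{Proof of part (b).} By (\ref{eqn:sizes}), $\omega\ge\sigma p\sqrt n\ge\|\eps\|$. Lemmas \ref{lm:collision} and \ref{lm:barrier} then give $\RSS\ge9\omega^2$ on the shell, and $\RSS\le4\omega^2$ at $\gamma_0$ and at $\gamma'$. Thus (\ref{eqn:mass}) holds for the shell $\mathcal F$, with either $\gamma_*=\gamma_0$ or $\gamma_*=\gamma'$.

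One of the inner and outer sets has posterior mass at most $1/2$. Start the chain at whichever $\gamma_*\in\{\gamma_0,\gamma'\}$ lies in that set. One step changes the number of lost indices by at most $c_1n/\log p\le h$, so the chain cannot leave the set without visiting the shell. By stationarity, $P^k(\gamma_*,\mathcal F)\le\pi(\mathcal F)/\pi(\gamma_*)\le e^{-2n}$ for every $k$. Hence the chain stays in its initial set for $\lfloor e^n\rfloor$ steps with probability at least $1-e^{-n}>3/4$. This proves $\tau\ge e^n$. \qed

\section{Supplement}\label{sec:supp}

\subsection{Proof of Lemma \ref{lm:cover}}

Take a maximal subset of $B(j_0,r)$ with pairwise distances above $r/2$. Its diameter is at most $2r$, so it is a cluster and has at most $M$ points. The balls of radius $r/2$ about these points cover $B(j_0,r)$. Iterating gives (a).

For (b), put $\xi_j^\perp=\xi_j-\Sigma_{jj_0}\xi_{j_0}$, which has variance $\rho(j,j_0)^2\le r^2$. Projection does not increase variance, so
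\[
\min_\pm E(\xi_i^\perp\pm\xi_j^\perp)^2\le2-2|\Sigma_{ij}|\le2\rho(i,j)^2.
\]
By (a), the family $\{\pm\xi_j^\perp\}$ is covered by $2M^h$ balls of radius $2^{1/2-h}r$ in $L^2$. Dudley's inequality gives
\[
E\max_j|\xi_j^\perp|\le Cr\sum_{h\ge0}2^{-h}\{(h+1)d\}^{1/2}\le Cr\sqrt d.
\]
The variance of this maximum is at most $r^2$, and (b) follows. \qed

\subsection{Proof of Lemma \ref{lm:event}}

Let $\xi\sim N(0,\D)$ and $\mathcal T^k=\{v^k:v\in\mathcal T\}$.

\paragraph{Step 1: one group.} We claim that for every $R>0$,
\begin{equation}\label{eqn:local}
E\sup\{\xi'v:\ v\in\mathcal T^k,\ \nd{v}\le R\}\le CR\sqrt d.
\end{equation}
If $v=\theta e_j$, then $|\theta|\le R$, and Lemma \ref{lm:cover}(b) with $r=1$ gives $E\max_{j\in G_k}|\xi_j|\le C\sqrt d$. Otherwise $v=be_{j_0}-\theta e_j$, where $j_0$ is the true covariate of $G_k$ and $\frac12|\beta_{j_0}|\le|b|\le\frac32|\beta_{j_0}|$. Write
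\[
\xi'v=(b-\theta\Sigma_{jj_0})\xi_{j_0}-\theta(\xi_j-\Sigma_{jj_0}\xi_{j_0}).
\]
The bound $\nd{v}\le R$ implies
\[
|b-\theta\Sigma_{jj_0}|\le R,\qquad|\theta|\le\tfrac32|\beta_{j_0}|+R,\qquad\rho(j,j_0)\le\min\{1,2R/|\beta_{j_0}|\}.
\]
The product of the last two bounds is at most $4R$. Lemma \ref{lm:cover}(b) now gives (\ref{eqn:local}).

\paragraph{Step 2: all groups.} For $a>0$ define
\[
Y_k=\sup_{v\in\mathcal T^k}\big(\xi'v/a-\nd{v}^2/a^2\big)\ge0.
\]
Fix $x\ge0$. By (\ref{eqn:local}), Gaussian concentration and a union bound, the following holds with probability at least $1-2e^{-x}$: for all integers $i\ge0$, every $v\in\mathcal T^k$ with $\nd{v}\le2^ia$ has $\xi'v\le C2^ia(d+x+i)^{1/2}$. Taking the least such $i$ for each $v$ gives
\[
Y_k\le1+\sup_{i\ge0}\{C2^i(d+x+i)^{1/2}-4^{i-1}\}\le C(d+x).
\]
Hence $E\{Y_k-C(d+x)\}_+\le Ce^{-x}$. Put $x=\log(\kappa/\ps)$ and $W=\ps(d+x)$. The sum of the $2\ps$ largest $Y_k$, or of all of them if $\kappa<2\ps$, then has expectation at most $CW$. Each $v\in\mathcal T$ is non-zero on at most $2\ps$ groups. Therefore
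\[
E\sup\{\xi'v:\ v\in\mathcal T,\ \nd{v}\le R\}\le R^2/a+CaW\le CR\sqrt W,
\]
on choosing $a=R/\sqrt W$. Differences of elements of $\mathcal T$ are $3\ps$-sparse. By (A1) and the Sudakov--Fernique inequality, the same bound holds with $\xi$ replaced by an $N(0,\Sg)$ vector.

\paragraph{Step 3: all scales.} Put $\mathrm{err}(v)=|n^{-1/2}\|\X v\|-(v'\Sg v)^{1/2}|$. Fix $R$ and apply (F1) with $u=c\sqrt n$. Since $n\ge CW$, with probability at least $1-2e^{-cn}$ we have
\[
\mathrm{err}(v)\le10^{-3}\nd{v}\qquad\text{for all }v\in\mathcal T\text{ with }R/2\le\nd{v}\le R.
\]
By (A3), at most $C\log p$ values of $R$ cover the range $\bmin\rmin/2\le\nd{v}\le10^4\|\beta\|$. Take a union bound over them. The estimate extends to the whole cone $\mathcal C$ by homogeneity.

It remains to treat $v=b-\theta$ outside this range. If $\nd{v}<\bmin\rmin/2$, then the support of $\theta$ contains $\gamma_0$, so $v\in\mathcal C$. If $\nd{v}>10^4\|\beta\|$, we use $b,\theta\in\mathcal C$ to get
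\[
\mathrm{err}(v)\le10^{-3}\nd{\theta}+3\nd{b}\le2\times10^{-3}\nd{v}.
\]
Together with (A1), these bounds prove (a) on $\mathcal T$. For $2$-sparse vectors, apply (F1) to each of the at most $p^2$ coordinate planes and use $n\ge C\log p$.

\paragraph{Step 4: the noise.} Condition on a matrix $\X$ satisfying (a). Each $\hat\beta_j-\beta_j$ is centered normal with variance at most $\sigma^2/(0.74n)$, so (A3) gives (b) with probability at least $1-1/p$. The squared length of the projection of $\hat\eps$ on the span of two given columns is stochastically at most $\sigma^2\chi^2_2$. It exceeds $6\sigma^2\log p$ with probability at most $p^{-3}$. A union bound gives (c). \qed

\subsection{Proof of Lemma \ref{lm:moves}}

Let $\theta$ be the least squares estimate under $\gamma$. Put $\Delta=\hat\beta-\theta\in\mathcal T$ and $z=\sqrt n\nd{\Delta}/\sigma$. A group on which $\gamma$ and $\gamma_0$ differ is called \emph{misplaced} if both models meet it, \emph{missing} if only $\gamma_0$ does, and \emph{spurious} if only $\gamma$ does.

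\paragraph{Step 1: targets.} Lemma \ref{lm:event}(a) for $2$-sparse vectors gives $\frac34\rho\le\hat\rho\le\frac43\rho$ within every group. The candidates of a refinement at level $l$ therefore lie in a $\rho$-ball of radius $\frac432^{8-l}$, and their pairwise $\rho$-distances exceed $\frac342^{-l}$. By Lemma \ref{lm:cover}(a) there are at most $M^{10}$ of them. The case $l=7$ shows that $|\mathcal N_{k,7}|\le M^{10}$. Also $L\le C\log p$ by (A3).

Let $j_0$ be the true covariate of a misplaced or missing group $G_k$. We choose a \emph{target} $j'\in G_k$ as follows.

Suppose that the group is misplaced, with $\gamma\cap G_k=\{j\}$. Define $l$ by $2^{6-l}<\hat\rho(j,j_0)\le2^{7-l}$, so that $7\le l\le L$. Take $j'\in\mathcal N_{k,l}$ with $\hat\rho(j',j_0)\le2^{-l}$. Then $j'$ is a candidate for refining $j$, and $\rho(j',j_0)\le\rho(j,j_0)/32$. In this case $\nd{\Delta^k}\ge|\hat\beta_{j_0}|\rho(j,j_0)$.

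Suppose that the group is missing. Take $j'\in\mathcal N_{k,7}$ with $\hat\rho(j',j_0)\le2^{-7}$, so that $\rho(j',j_0)\le1/32$. In this case $\nd{\Delta^k}=|\hat\beta_{j_0}|$.

In both cases put $u^k=\hat\beta_{j_0}(e_{j_0}-\Sigma_{j_0j'}e_{j'})$. Then
\begin{equation}\label{eqn:target}
\nd{u^k}=|\hat\beta_{j_0}|\rho(j',j_0)\le\nd{\Delta^k}/32,\qquad\nd{\Delta^k}\ge\bmin\rmin/2.
\end{equation}
Put $u^k=0$ for all other groups. The vector $u=\sum_ku^k$ lies in $\mathcal T$, because $\hat\beta-u\in\mathcal C$.

\paragraph{Step 2: moves.} In each misplaced group, refine to the target. If $|\gamma|<\ps$, add the target of each missing group and delete the covariate of each spurious group. If $|\gamma|=\ps$, there are at least as many spurious groups as missing ones. In that case swap the target of each missing group with the covariate of a distinct spurious group, and delete each remaining spurious covariate.

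Each of these $N\ge1$ moves is applied to $\gamma$ separately, giving $\gamma_1,\ldots,\gamma_N$. The moves involve disjoint sets of groups, and they cover all groups on which $\gamma$ and $\gamma_0$ differ. Each is proposed with probability at least $1/\{5\ps\max(\kappa,L)M^{10}\}$.

\paragraph{Step 3: total gain.} Let $w_i$ be the restriction of $\Delta-u$ to the groups involved in move $i$. It is $2$-sparse, and $\theta+w_i$ is supported on $\gamma_i$. The residual under $\gamma$ is $\X\Delta+\hat\eps$. Hence
\[
\RSS(\gamma)-\RSS(\gamma_i)\ge2(\X\Delta+\hat\eps)'\X w_i-\|\X w_i\|^2.
\]
The columns in $\gamma\cap\gamma_0$ are orthogonal to both residuals, and so to $\X\Delta$. It follows that
\[
\sum_i(\X\Delta)'\X w_i=\|\X\Delta\|^2-(\X\Delta)'\X u.
\]
By Lemma \ref{lm:event}(a) and (\ref{eqn:target}),
\[
\|\X\Delta\|^2\ge0.74\sigma^2z^2,\qquad|(\X\Delta)'\X u|\le\tfrac{1.26}{32}\sigma^2z^2,\qquad\sum_i\|\X w_i\|^2\le1.26\big(\tfrac{33}{32}\big)^2\sigma^2z^2.
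\]
Lemma \ref{lm:event}(c) and the Cauchy--Schwarz inequality give $2\sum_i|\hat\eps'\X w_i|\le6\sigma^2z(N\log p)^{1/2}$. Combining these bounds,
\[
\sigma^{-2}\sum_i\{\RSS(\gamma)-\RSS(\gamma_i)\}\ge\frac{z^2}{20}-6z(N\log p)^{1/2}\ge\frac{z^2}{40}-360N\log p.
\]
The coefficient of $\RSS/\sigma^2$ in $H$ lies in $[1/4,1/2]$. Let $N_1$ of the moves be deletions, and put $N_2=N-N_1$. A deletion lowers the penalty by at least $\lambda-\log p$, and any other move raises it by at most $\lambda+\log p$. Moreover $z^2\ge N_2C_0\lambda/4$, by (\ref{eqn:target}) and (A3). The total gain is therefore at least
\[
\frac{z^2}{320}+N_1(\lambda-181\log p)+N_2\Big(\frac{C_0\lambda}{1280}-\lambda-181\log p\Big)\ge\frac{z^2}{320}+\frac{N\lambda}2.
\]

Finally, $\RSS(\gamma)-\RSS(\gamma_0)=\|\X\Delta\|^2+2\hat\eps'\X\Delta$. Only the at most $2N$ groups on which the models differ contribute to the last term. By Lemma \ref{lm:event}, the difference is at most $C\sigma^2\{z^2+z(N\log p)^{1/2}\}$. Since $|\gamma|-|\gamma_0|\le N$, we obtain $H(\gamma)\le C(z^2+N\lambda)$. \qed

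\subsection{Proof of Lemma \ref{lm:extremal}}

For an integer $\ell$, let $M_\ell$ be the largest size of a subset of $\Omega$ whose diameter is at most $e^\ell$ times its least pairwise distance. Put
\[
f(\ell)=\ell+\ell^{3/4},\qquad d_\star=\max_{\ell\ge\ell_0}\frac{\log M_\ell}{f(\ell)}.
\]
The maximum is attained because $M_\ell\le p$. A largest cluster and a set with one point from each group of $\Omega$ are both admissible for $M_{\ell_0}$. Hence $M_{\ell_0}\ge\max\{M,\lfloor\kappa/s\rfloor\}\ge e^{\bar d/3}$, and so $d_\star\ge\bar d/(6\ell_0)$.

Let $\ell$ attain the maximum, let $S_0$ be a corresponding set of size $M_\ell$, and let $R$ be its diameter. Then (a) holds for $S_0$, and
\[
d_\star\ell(1+\eta)=d_\star f(\ell)=\log|S_0|\le\log p.
\]
By Lemma \ref{lm:cover}(a), the part of $S_0$ in any one group is covered by $M^{2\ell}$ balls of radius $4^{-\ell}R<r/2$. Thus $|S_0|\le(\kappa/s)M^{2\ell}\le e^{2\ell\bar d}$.

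For each $j\in S_0$ take a maximal subset of $B(j,r/3)$ with pairwise distances at least $e^{-t}r$, and let $\nu_j$ be its size. The balls of radius $e^{-t}r$ about its points cover $B(j,r/3)$. The union of these subsets has pairwise distances at least $e^{-t}r$ and diameter at most $eR$. By the definition of $d_\star$ and the concavity of $f$,
\[
\sum_{j\in S_0}\nu_j\le M_{\ell+t+1}\le e^{d_\star f(\ell+t+1)}\le|S_0|\exp\{d_\star(1+\tfrac34\eta)(t+1)\}=\tfrac12|S_0|\nu.
\]
So at least half of the points of $S_0$ have $\nu_j\le\nu$. Let $S$ be the set of these points. \qed

\subsection{Proof of Lemma \ref{lm:collision}}

Project all columns of $\X$ on the orthogonal complement of the columns $j_i$, $i>s'$. This complement has dimension $n_1=n'+s'$. The projected columns in $\Omega_1,\ldots,\Omega_{s'}$ form a matrix $\X^\circ$ with $n_1$ independent Gaussian rows and the original covariance.

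Write $\zeta=(j_i,b_i)_{i\le s'}$ for a possible value of the random parameters, and $\beta(\zeta)$ for the corresponding part of $\beta$. Let $\beta_*$ have entry one at each of the $s'$ anchors and zero elsewhere. By the choice of signs and Lemma \ref{lm:extremal}(a),
\[
\nd{\beta(\zeta)-\beta_*}\le(1+\sqrt2)R\sqrt{s'}.
\]
Call $\zeta$ \emph{regular} if $\|\X^\circ\{\beta(\zeta)-\beta_*\}\|\le6R\sqrt{ns'}$ and the columns $j_1,\ldots,j_{s'}$ of $\X^\circ$ have least singular value at least $\sqrt n/2$. Since $n\ge C_1s$, fact (F1) shows that each fixed $\zeta$ is regular with probability at least $1-Ce^{-cn}$. The same therefore holds for the true $\zeta$.

Now condition on $\X$. Partition the ball of radius $6R\sqrt{ns'}$ about $\X^\circ\beta_*$ into at most $(25e^{\ell+t})^{n_1}$ cells of diameter at most $\omega$. Assign each regular $\zeta$ to the cell containing $\X^\circ\beta(\zeta)$. Call a regular $\zeta$ \emph{isolated} if every regular parameter in its cell differs from it in at most $2h$ of the $j_i$.

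A cell that contains an isolated parameter involves at most $2^{s'}|S|^{2h}$ tuples $(j_i)$. For a given cell and tuple, the possible vectors $(b_i)$ form a set of diameter at most $2\omega/\sqrt n=2e^{-\ell-t}R\sqrt{s'}$. Under the uniform law on $[1,1+R]^{s'}$, this set has probability at most $(Ce^{-\ell-t})^{s'}$. Also $|S|^{2h}\le e^{4n}$ by Lemma \ref{lm:extremal}(b). The true $\zeta$ is therefore isolated with probability at most
\[
\exp\{Cn+(\ell+t)n'-s'\log|S|\}\le\exp\{Cn-n'\ell^{3/4}/20\}\le e^{-n}.
\]
Here we used (\ref{eqn:entropy}), $t\le\eta\ell/20$, $n'\ge n/2$ and the fact that $\ell_0$ is large.

If the true $\zeta$ is regular and not isolated, its cell contains a parameter $\zeta'$ that differs from it in more than $2h$ of the $j_i$. Let $\gamma'$ consist of the covariates of $\zeta'$ and the covariates $j_i$, $i>s'$. Then
\[
\Phi(\gamma')\le\|\X^\circ\{\beta(\zeta)-\beta(\zeta')\}\|\le\omega.
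\]
Each index at which $\zeta$ and $\zeta'$ have different covariates has $\delta_i(\gamma')\ge r$. Hence $\gamma'$ is outer. \qed

\subsection{Proof of Lemma \ref{lm:barrier}}

Fix the value of $\beta$. For $\gamma$ in the shell, let $I$ be its set of lost indices, so that $h<|I|\le2h$. Put $\delta(\gamma)=\{\sum_{i\le s}\delta_i(\gamma)^2\}^{1/2}$. Every $\theta$ supported on $\gamma$ satisfies
\begin{equation}\label{eqn:far}
\nd{\beta-\theta}\ge\delta(\gamma)\ge r\sqrt h/3.
\end{equation}

\paragraph{Step 1: dividing the shell into classes.} Let $u$ be the integer power of two with $u\le\delta(\gamma)<2u$. For $i\in I$ put $a_i=\lceil\delta_i(\gamma)\sqrt h/u\rceil$. Then $\sum_Ia_i\le5h$ and $\sum_Ia_i^2\le12h$. The \emph{type} of $\gamma$ consists of $u$, $I$, $(a_i)_{i\in I}$ and the set of groups that $\gamma$ meets.

There are at most $n$ values of $u$, by (\ref{eqn:sizes}), (\ref{eqn:far}), the bound $\delta(\gamma)\le2\sqrt s/\rmin$ and $n\ge C_1\log p$. There are at most $4^s$ choices of $I$ and of the active groups met, and at most $2^{5h}$ choices of $(a_i)$. Since $|\gamma|\le s$, the model meets at most $2h$ inactive groups. These can be chosen in at most $\sum_{i\le2h}\binom\kappa i\le(\kappa/s)^{2h}e^s$ ways. So there are at most $e^{Cn}$ types.

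For each group $G_k$ that $\gamma$ meets, define a radius which depends only on the type:
\[
\phi_k=\begin{cases}
r&\text{if }j_i\in G_k,\ i\notin I,\ i\le s',\\
0&\text{if }j_i\in G_k,\ i\notin I,\ i>s',\\
\min\{1,a_iu/(b_i\sqrt h)\}&\text{if }j_i\in G_k,\ i\in I,\\
1&\text{if }G_k\text{ is inactive.}
\end{cases}
\]
In the first case the member of $\gamma$ in $G_k$ lies in $B(j_i,r/3)$, which is covered by at most $\nu$ balls of radius $e^{-t}\phi_k$. In the second case it equals $j_i$, because $b_i\rmin=1$. In the last two cases it lies in a known ball of radius $\phi_k$, which is covered by $M^{2t}$ balls of radius $e^{-t}\phi_k$. The last two cases occur for at most $2h$ groups, and $M^{4ht}\le e^n$.

By (\ref{eqn:entropy}), the shell therefore splits into at most
\begin{equation}\label{eqn:classes}
\exp\{Cn+n't(1-\eta/10)\}
\end{equation}
non-random classes with the following property. Two models in a class have the same type, and their members in $G_k$ are within distance $2e^{-t}\phi_k$ of each other.

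\paragraph{Step 2: two events for each class.} Choose a model $\tilde\gamma$ from a class, and let $\tilde\jmath(k)$ be its member in $G_k$. Let $\mathcal W$ be the set of vectors
\[
\sum_{k:\,\phi_k>0}\alpha_k\,\frac{e_{j(k)}-\Sigma_{j(k)\tilde\jmath(k)}e_{\tilde\jmath(k)}}{2e^{-t}\phi_k},\qquad\|\alpha\|\le1,\quad j(k)\in B(\tilde\jmath(k),2e^{-t}\phi_k).
\]
Its elements have $\nd{w}\le1$. For $\xi\sim N(0,\D)$, Lemma \ref{lm:cover}(b) and (\ref{eqn:sizes}) give
\[
E\sup_{w\in\mathcal W}\xi'w\le C\{(s'+2h)d\}^{1/2}\le C\sqrt{\ell n}.
\]
By (F1), except with probability $2e^{-\ell n}$,
\begin{equation}\label{eqn:lip}
\|\X w\|\le C\sqrt{\ell n}\qquad\text{for all }w\in\mathcal W.
\end{equation}
By (F2), except with probability $(2e\ell^2e^{-t})^{n'}$,
\begin{equation}\label{eqn:sv}
\|\X(\beta-\tilde\theta)\|\ge\ell^2e^{-t}\sqrt n\,\nd{\beta-\tilde\theta}\qquad\text{for all $\tilde\theta$ supported on }\tilde\gamma.
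\end{equation}
By (\ref{eqn:classes}), the probability that one of these fails for some class is at most
\[
\exp(Cn+nt-n\ell)+\exp(Cn+2n\log\ell-n'\eta t/10).
\]
For large $\ell_0$ we have $t\le\ell/20$ and $\eta t\ge\sqrt\ell/21$, so this sum is at most $2e^{-n}$.

\paragraph{Step 3: transfer to the whole class.} Suppose that (\ref{eqn:lip}) and (\ref{eqn:sv}) hold. Let $\gamma$ belong to the class, with member $j(k)$ in $G_k$. Let $\theta$ be supported on $\gamma$, and put $\Delta=\beta-\theta$. Define $\tilde\theta$ on $\tilde\gamma$ by $\tilde\theta_{\tilde\jmath(k)}=\theta_{j(k)}\Sigma_{j(k)\tilde\jmath(k)}$. Then
\[
\theta-\tilde\theta=2e^{-t}\Theta\,w\quad\text{for some }w\in\mathcal W,\qquad\text{where }\Theta^2=\sum_k\theta_{j(k)}^2\phi_k^2.
\]
We have $|\theta_{j(k)}|\phi_k\le\nd{\beta^k}\phi_k+\nd{\Delta^k}$. Using (\ref{eqn:far}), $u\le\delta(\gamma)$ and $s'/h\le14\ell^2$, we get
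\[
\Theta\le2r\sqrt{s'}+\sqrt{12}\,u+\nd{\Delta}\le\big(6\sqrt{s'/h}+5\big)\nd{\Delta}\le C\ell\nd{\Delta}.
\]
For large $\ell_0$, the bounds (\ref{eqn:lip}) and (\ref{eqn:sv}) now give
\[
\|\X\Delta\|\ge\big\{\ell^2(1-C\ell e^{-t})-C\ell^{3/2}\big\}e^{-t}\sqrt n\,\nd{\Delta}\ge\tfrac12\ell^2e^{-t}\sqrt n\,\nd{\Delta}.
\]
By (\ref{eqn:far}) and (\ref{eqn:sizes}), the right side is at least $\ell\omega/(6\sqrt{14})\ge4\omega$. Since $\theta$ was arbitrary, $\Phi(\gamma)\ge4\omega$. \qed

\begin{thebibliography}{99}

\bibitem[Agarwal et al.(2016)]{ADM}
Agarwal, P., Dutta, S. and Mukhopadhyay, M. (2016). Bayesian variable selection for high-dimensional settings with grouped covariates. arXiv:1609.06031.

\bibitem[Chang and Zhou(2024)]{CZ}
Chang, H. and Zhou, Q. (2024). Dimension-free relaxation times of informed MCMC samplers on discrete spaces. arXiv:2404.03867.

\bibitem[Chen et al.(2024)]{CSZ}
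Chen, Z., Sheehan, C. and Zadik, I. (2024). On the low-temperature MCMC threshold: the cases of sparse tensor PCA, sparse regression, and a geometric rule. arXiv:2408.00746.

\bibitem[Gamarnik and Zadik(2022)]{GZ}
Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \emph{Ann. Statist.}, 50:880--903.

\bibitem[Golbabaee and Davies(2017)]{GD}
Golbabaee, M. and Davies, M.~E. (2017). Inexact gradient projection and fast data driven compressed sensing. arXiv:1706.00092.

\bibitem[Halko et al.(2011)]{HMT}
Halko, N., Martinsson, P.-G. and Tropp, J.~A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.}, 53:217--288.

\bibitem[Indyk and Naor(2007)]{IN}
Indyk, P. and Naor, A. (2007). Nearest-neighbor-preserving embeddings. \emph{ACM Trans. Algorithms}, 3, Article 31.

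\bibitem[Kelner et al.(2021)]{KKMR}
Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

\bibitem[Kleinberg(2000)]{Kleinberg}
Kleinberg, J. (2000). Navigation in a small world. \emph{Nature}, 406:845.

\bibitem[Kumar et al.(2025)]{KSTZ25}
Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2025). Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

\bibitem[Kumar et al.(2026)]{KSTZ26}
Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

\bibitem[Liaw et al.(2017)]{LMPV}
Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, 277--299. Springer.

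\bibitem[Vats and Baraniuk(2013)]{VB}
Vats, D. and Baraniuk, R.~G. (2013). Swapping variables for high-dimensional sparse regression with correlated measurements. arXiv:1312.1706.

\bibitem[Vershynin(2018)]{Vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Yang et al.(2016)]{YWJ}
Yang, Y., Wainwright, M.~J. and Jordan, M.~I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. \emph{Ann. Statist.}, 44:2497--2532.

\bibitem[Zanella and Roberts(2019)]{ZR}
Zanella, G. and Roberts, G. (2019). Scalable importance tempering and Bayesian variable selection. \emph{J. R. Stat. Soc. B}, 81:489--517.

\bibitem[Zellner(1986)]{Zellner}
Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In \emph{Bayesian Inference and Decision Techniques}, 233--243. North-Holland.

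\bibitem[Zhou et al.(2022)]{ZYVRR}
Zhou, Q., Yang, J., Vats, D., Roberts, G.~O. and Rosenthal, J.~S. (2022). Dimension-free mixing for high-dimensional Bayesian variable selection. \emph{J. R. Stat. Soc. B}, 84:1751--1784.

\end{thebibliography}

\end{document}
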